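\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\tpi}{{\widetilde{\boldsymbol\pi}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ts}{T_N^*}
\newcommand{\sd}{\mathsf d}
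\newcommand{\sr}{\mathsf s}

\title{A Sharp Horizon for the Mean-Field Limit of Extended Graphon Games with Noisy Aggregate Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time games with $N$ players on dense networks converging to a graphon with largest eigenvalue $\lambda>0$. Players interact through a state-action aggregate, which enters rewards but not transitions. Individual contributions lie in $[-1,1]$, and each player observes her aggregate in independent Gaussian noise of variance $\sigma^2$. We show that, in the worst case over games, the mean-field limit has the sharp horizon
\[
\Ts=\frac{\log N}{\log\bigl(1+2\lambda^2/(\pi\sigma^2)\bigr)}.
\]
Up to $(1-\delta)\Ts$, every history-dependent Nash equilibrium of a game with bounded Lipschitz rewards is an approximate graphon equilibrium, without concavity, monotonicity or smallness conditions. Beyond $(1+\delta)\Ts$, a three-state game with a unique graphon equilibrium flow has exact Nash equilibria far from that flow. We also consider a fixed game preceded by rounds of free messages sent through the aggregate, with $\sigma$ fixed. On connected graphons with non-proportional rows, the limits of its approximate Nash equilibria change, at $\Ts$ rounds, from the graphon equilibria to all correlated equilibria.
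\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
In an extended graphon game, each player is affected by a network-weighted average of a function of the other players' states and actions. Amini, Cao, Dayan{\i}kl{\i}, Lauri\`ere, Shao and Sulem~\cite{source} develop the discrete-time theory. Their main example is portfolio liquidation, where the aggregate is the price impact felt by a trader. They show that a sufficiently regular graphon mean-field equilibrium (GMFE) is an approximate Nash equilibrium for most players of a large network.

In that result a player reacts only to her own state. Traders, however, watch prices. When players observe the aggregate and also move it through their actions, their strategies can feed its fluctuations back into it. These fluctuations start at size $N^{-1/2}$ and may grow. To use the graphon game as a prediction, one needs to know whether it describes \emph{all} equilibria of the network game, for how many periods it does so, and what takes its place afterwards.

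\paragraph{Literature review.}
Graphon approximations of network games are established in \cite{PO,CK,LS,source}. Convergence of closed-loop equilibria on a fixed horizon has been proved through the master equation~\cite{CDLL}, by compactness with possibly random limits~\cite{Lacker,Djete}, and under semi-monotonicity, also on networks~\cite{CJR}. On an infinite horizon, additional limits can appear~\cite{CR}. The idea that noisy observation makes one player negligible is due to \cite{LP,FLP}.

The closest result on horizons is that of Yardim, Goldman and He~\cite{YGH}. For policies that depend only on a player's own state, they bound the exploitability of a mean-field policy by a quantity exponential in the horizon, and show that exponential growth is unavoidable. Their instability is built into the transition kernel, and they note that it disappears when transitions do not depend on the population. We work in exactly this latter case. The instability is created by the strategies, so we must determine the fastest growth that any measurable strategies with memory can produce.

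Correlated equilibria of large games are studied in \cite{CF,KST}, as limits of finite games with a mediator. In finite games, communication can replace the mediator \cite{Barany,Forges}, and so can the signals of a repeated game~\cite{Lehrer}. Our players have no private channels: each hears only one noisy average per round.

Our proofs borrow several ideas. The upper bound combines the relative entropy method~\cite{JW} with conditioning on a net, in the spirit of~\cite{Austin}. Geometric growth of precision under Gaussian feedback is familiar from coding~\cite{SK} and social learning~\cite{AW}. Hiding a bit as the parity of noisy shares goes back to Wyner~\cite{Wyner}.

\paragraph{Contributions and structure.}
Section~\ref{sec:model} states the model. Throughout, the networks are dense, the noise is Gaussian and independent across players, and transitions do not depend on the aggregate. The last condition also holds in the monotonicity theorem and the liquidation model of~\cite{source}. We prove three results.

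First, below $\Ts$, aggregates and payoffs follow the graphon game with a polynomially small error. This holds for every player, every strategy profile and every deviation (Theorem~\ref{thm:below}).

Second, the constant in $\Ts$ is optimal for every nonzero graphon, including the constant graphon of classical mean-field games. Above $\Ts$, exact Nash equilibria can stay far from a unique GMFE flow (Theorem~\ref{thm:above}). This is a worst-case statement: in our example, the players who amplify the fluctuations do so at no cost.

Third, for a fixed game preceded by a payoff-free opening, and for fixed $\sigma$, we identify the limits of approximate Nash equilibria (Theorem~\ref{thm:limits}). For openings shorter than $(1-\delta)\Ts$ they are the GMFE. For openings longer than $(1+\delta)\Ts$ they are all correlated equilibria, provided that the graphon is connected and has non-proportional rows. We do not identify the second set for other graphons, such as the constant one.

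Section~\ref{sec:examples} gives examples. Auxiliary results are proved in the appendix.

\section{Graphon Mean-Field Games with Observed Aggregates}\label{sec:model}

\subsection{Preliminaries on graphons}

Let $I=[0,1]$. A graphon is a symmetric Borel function $G:I^2\to[0,1]$. It defines a compact self-adjoint operator on $L^2(I)$, whose norm $\lambda$ is its largest eigenvalue. We call $G$ \emph{connected} if $\int_{B\times B^c}G>0$ whenever $0<|B|<1$. In that case, by the Perron--Frobenius theorem for kernels, $\lambda$ is simple and has an a.e.\ positive eigenfunction.

A network is a symmetric matrix $\zeta^N\in[0,1]^{N\times N}$. We set $W=\zeta^N/N$ and $I_i=(\frac{i-1}N,\frac iN]$, and let $G_N$ equal $\zeta^N_{ij}$ on $I_i\times I_j$. Vectors in $\R^N$ are identified with step functions. We write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt N$ for the $L^2$ norm, and $\|x\|_1$ for the $L^1$ norm. For matrices, $\|\cdot\|$ is the Euclidean operator norm. Every symmetric matrix $V$ with entries in $[0,1/N]$ satisfies
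\begin{equation}\label{eq:V}
\|Vx\|_\infty\le\|x\|_1\le\|x\|,\qquad \tr V^2\le1.
\end{equation}

\begin{assumption}[Networks]\label{a:net}
$\|G_N-G\|_{\infty\to1}\to0$, and $\lambda>0$.
\end{assumption}

This is convergence in cut norm. By interpolation it implies convergence in operator norm on $L^2(I)$, so $\lambda_N:=\|W\|\to\lambda$.

\subsection{The model}

A game consists of a horizon $T$, a finite state space $\cX$, a compact interval $\cA$ of actions, an initial law $\mu_{\rm init}$, transition kernels $P_t(\cdot\mid x,a)$, interaction functions $\varphi_t(x,a)$, and rewards $r_t(x,a,z)$ and $r_T(x)$.

\begin{assumption}[Coefficients]\label{a:coef}
The maps $P_t,\varphi_t,r_t$ are continuous in $a$, and $|\varphi_t|\le1$. For $z\in[-1,1]$, the rewards are bounded by $C_r$ and are $C_r$-Lipschitz in $z$.
\end{assumption}

Initial states are independent with law $\mu_{\rm init}$. At time $t\in\{0,\dots,T-1\}$, player $i$ chooses $a^i_t$, moves independently to $X^i_{t+1}\sim P_t(\cdot\mid X^i_t,a^i_t)$, and receives the signal $Y^i_t$, where
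\[
Z^i_t=\sum_{j=1}^NW_{ij}\,\varphi_t(X^j_t,a^j_t),\qquad Y^i_t=Z^i_t+\sigma\xi^i_t.
\]
The variables $\xi^i_t$ are independent standard Gaussians.

\begin{assumption}[Noise]\label{a:noise}
Either $\sigma>0$ is constant, or $\sigma=\sigma_N\to0$ with $N\sigma_N^2\to\infty$.
\end{assumption}

A \emph{strategy} $\bpi$ chooses $a_t$ as a measurable function of a private random seed, the player's states up to time $t$, and her signals before time $t$. Seeds are independent. The payoff of player $i$ is
\[
\cJ^{N,i}(\bpi^i;\bpi^{-i})=\E\Bigl[\sum_{t<T}r_t(X^i_t,a^i_t,Z^i_t)+r_T(X^i_T)\Bigr].
\]
Her \emph{regret} is the supremum of her gains from changing strategy. A profile is an \emph{$\epsilon$-Nash equilibrium} if all $N$ regrets are at most $\epsilon$. We set
\[
c_*=\sqrt{2/\pi},\qquad \kappa=c_*/\sigma,\qquad \rho=\sqrt{1+\kappa^2\lambda^2},\qquad \Ts=\frac{\log N}{2\log\rho}.
\]
The letter $C$ denotes constants independent of $N$. Note that $\Ts\le C\log N$ and $\sigma^{-2}\le C\rho^2$.

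\subsection{Graphon equilibria}

For a deterministic path $z\in\R^T$, let $\Q^{\bpi,z}$ be the law of the history of one player who uses $\bpi$ and receives the signals $z_t+\sigma\xi_t$. Let $F_t(\bpi,z)$ be the mean of $\varphi_t(X_t,a_t)$ under this law. For $z\in[-1,1]^T$, let $J(\bpi,z)$ be her payoff against $z$. The $L^1$ distance between two Gaussian densities with covariance $\sigma^2\mathrm{Id}$ is at most $\kappa$ times the distance between their means. Hence
\begin{equation}\label{eq:lip}
|F_t(\bpi,z)-F_t(\bpi,z')|^2\le\kappa^2\sum_{s<t}|z_s-z'_s|^2.
\end{equation}
Likewise, for fixed $T$ and $\sigma$, the payoff $J$ is Lipschitz in $z$, uniformly in $\bpi$.

We identify $\bpi$ with the law of $(X,a,Y)$ under $\Q^{\bpi,0}$ and call the set of these laws $\Pi$. They are characterized by two conditions: $X_0\sim\mu_{\rm init}$, and, given the past and $a_t$, the pair $(X_{t+1},Y_t)$ has law $P_t(\cdot\mid X_t,a_t)\otimes\mathcal N(0,\sigma^2)$. These conditions are weakly closed and fix the law of $Y$, so $\Pi$ is compact. The density of $\Q^{\bpi,z}$ with respect to $\Q^{\bpi,0}$ is $\exp(\sigma^{-2}\sum_t(z_tY_t-z_t^2/2))$. It follows that $J$ and $F_t$ are continuous.

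Let $\cM$ be the compact space of probability measures on $I\times\Pi$ with uniform first marginal. We use the bounded Lipschitz metric on $\cM$, and the associated $1$-Wasserstein metric on laws on $\cM$. Each $\nu\in\cM$ generates an aggregate by recursion on $t$:
\[
z^{\nu,u}_t=\int G(u,v)\,F_t(\bpi,z^{\nu,v})\,\nu(dv,d\bpi).
\]
We write $z^{G,\nu}$ when the graphon needs to be specified.

\begin{definition}
A profile $\nu\in\cM$ is a \emph{GMFE} if $\bpi$ maximizes $J(\cdot,z^{\nu,u})$ for $\nu$-a.e.\ $(u,\bpi)$. A \emph{correlated equilibrium} is the law of a random $\nu\in\cM$ such that, for every measurable $\sd:I\times\Pi\to\Pi$,
\begin{equation}\label{eq:CE}
\E\int\bigl[J(\sd(u,\bpi),z^{\nu,u})-J(\bpi,z^{\nu,u})\bigr]\,\nu(du,d\bpi)\le0.
\end{equation}
\end{definition}

By measurable selection, $\delta_\nu$ is a correlated equilibrium if and only if $\nu$ is a GMFE. Against a deterministic aggregate, signals are only a source of private randomness. Any mixture of strategies then has the same state-action marginals as the Markov policy that draws $a_t$ from its conditional law given $X_t$. Thus the GMFE flows above are those of~\cite{source}, with randomized policies allowed.

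The \emph{mean-field path} of an $N$-player profile is the deterministic solution of
\begin{equation}\label{eq:path}
z_t=Wm_t,\qquad m^j_t=F_t(\bpi^j,z^j).
\end{equation}
It equals $z^{G_N,\nu^N}$, where $\nu^N=\sum_i\mathrm{Leb}|_{I_i}\otimes\delta_{\bpi^i}$.

\section{The Mean-Field Limit below the Critical Horizon}

\subsection{Preliminary results}

We write $\KL$ for relative entropy.

\begin{lemma}\label{lem:ent}
Let $B$ be a random vector in $[-1,1]^N$ that has independent coordinates and mean $m$ under $\Q$. For every law $\PP$ and every matrix $M$ with $N$ columns,
\[
\E_\PP|M(B-m)|^2\le4\|M\|^2\,\KL(\PP\,|\,\Q)+2\tr(MM^\top).
\]
\end{lemma}
\begin{proof}See Section~\ref{p:ent}.\end{proof}

Fix a profile. Let $\PP_t$ be the law of all histories, including seeds, up to the actions at time $t$. For deterministic paths $z=(z^j)_j$, let $\Q^z_t$ be the corresponding marginal of $\bigotimes_j\Q^{\bpi^j,z^j}$. The two laws differ only in the conditional means of the signals, so
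\begin{equation}\label{eq:girsanov}
\log\frac{d\PP_t}{d\Q^z_t}=\sum_{s<t}\frac{|Y_s-z_s|^2-|Y_s-Z_s|^2}{2\sigma^2},\qquad
\KL(\PP_t\,|\,\Q^z_t)=\sum_{s<t}\frac{\E|Z_s-z_s|^2}{2\sigma^2}.
\end{equation}
Combining \eqref{eq:girsanov} directly with Lemma~\ref{lem:ent} bounds the growth of fluctuations, but at too large a rate. The next proposition gives the rate $\rho$.

\begin{proposition}\label{prop:conc}
Suppose Assumptions~\ref{a:net}--\ref{a:noise} hold. Let $z$ be deterministic, set $m^j_t=F_t(\bpi^j,z^j)$, and assume that $\|z_t-Wm_t\|_\infty\le2/N$ for all $t$. Then, for $t\le\min\{\Ts,T-1\}$,
\[
\KL(\PP_t\,|\,\Q^z_t)\le N^{o(1)}\rho^{2t},\qquad \max_i\E|Z^i_t-z^i_t|^2\le N^{-1+o(1)}\rho^{2t}.
\]
The $o(1)$ terms depend only on the networks and the noise levels.
\end{proposition}
\begin{proof}See Section~\ref{p:conc}.\end{proof}

\subsection{Approximation theorem}

\begin{theorem}\label{thm:below}
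Suppose Assumptions~\ref{a:net}--\ref{a:noise} hold. Let $\delta\in(0,1)$ and $T-1\le(1-\delta)\Ts$. For every profile with mean-field path $z$, every player $i$, every $t<T$ and every strategy $\tpi$,
\[
\E|Z^i_t-z^i_t|^2\le N^{-\delta+o(1)},\qquad
\bigl|\cJ^{N,i}(\tpi;\bpi^{-i})-J(\tpi,z^i)\bigr|\le N^{-\delta/2+o(1)}.
\]
The bounds are uniform over all games with a given $C_r$. In particular, the regret of every player differs by at most $N^{-\delta/2+o(1)}$ from her regret $\sup_\tpi J(\tpi,z^i)-J(\bpi^i,z^i)$ in the graphon game.
\end{theorem}

Thus the network game and the graphon game on $G_N$ have the same approximate equilibria. The path $z$ is also approximately consistent for $G$, since $\|z_t-Gm_t\|_1\le\|G_N-G\|_{\infty\to1}$ for every $t$.

\begin{proof}
Let player $i$ use $\tpi$, possibly equal to $\bpi^i$, and keep the path $z$ of the original profile. This changes only the $i$th coordinate of $m_t$, and by at most $2$. So Proposition~\ref{prop:conc} applies. Since $\rho^{2(T-1)}\le N^{1-\delta}$, the first bound holds, also after the deviation.

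Given her own past, the signal of player $i$ is a mixture of the laws $\mathcal N(Z^i_t,\sigma^2)$. Her states and actions depend only on the signals before time $T-1$. By the chain rule and convexity, the relative entropy of their law with respect to their law under $\Q^{\tpi,z^i}$ is at most
\[
\frac1{2\sigma^2}\sum_{t<T-1}\E|Z^i_t-z^i_t|^2\le N^{-1+o(1)}\rho^{2(T-1)}\le N^{-\delta+o(1)}.
\]
In her payoff, replace $Z^i_t$ by $z^i_t$ using the Lipschitz bound, and then change the law using Pinsker's inequality. Each step costs at most $CT\,N^{-\delta/2+o(1)}$, and $T\le C\log N$.
\end{proof}

\section{Failure of the Limit above the Critical Horizon}

\subsection{Preliminary results}

In a \emph{round}, each player sends a message in $[-1,1]$ as her contribution to the aggregate, and then receives her signal. The following lemma turns a deviator into an outside listener.

\begin{lemma}\label{lem:listen}
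Consider a profile over $\ell$ rounds and a deviation of player $i$. Add a player $i'$ who uses the deviation and observes $Z^i_t$, with her own seed and noise. Compare the system in which $i'$ contributes to the aggregates in place of $i$ with the system in which $i$ contributes and $i'$ only listens. The two laws of the $N+1$ histories are within $\sqrt{2\ell/(N\sigma^2)}$ in total variation.
\end{lemma}

\begin{proof}
Given the histories, the mean of each of the $N+1$ signals differs by at most $2/N$ between the systems. The relative entropy is therefore at most $4\ell/(N\sigma^2)$. Apply Pinsker's inequality.
\end{proof}

Under Assumption~\ref{a:noise}, this bound tends to zero when $\ell\le C(1+\Ts)$. Indeed, $\Ts$ is bounded if $\sigma\le N^{-1/4}$, and it is $O(\log N)$ in any case.

We next construct strategies that nearly attain the growth rate $\rho$. For $S\subseteq[N]$, let $V$ be $W$ with the rows and columns outside $S$ set to zero. Put $\lambda'=\|V\|$ and choose $e\ge0$ with $Ve=\lambda'e$ and $\|e\|=1$. By \eqref{eq:V}, $\|e\|_\infty\le1/\lambda'$. Let $\chi=(\chi_j)$ be independent fair signs drawn from the players' seeds, and set
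\[
w_0=\frac{\sqrt N}{\lambda'}\,V\chi,\qquad \theta_N=\langle w_0,e\rangle=\frac1{\sqrt N}\sum_je_j\chi_j.
\]

\begin{proposition}[Amplification]\label{prop:amp}
Suppose Assumptions~\ref{a:net} and~\ref{a:noise} hold, and let $\delta>0$. There are $\tau\in(0,\lambda/4)$ and $C,\eta_0>0$ with the following property. If $\lambda'\ge\lambda_N-\tau$ and $\eta\in(0,\eta_0)$, then for large $N$ there is a protocol of $\ell\le\lceil(1+\delta/2)\Ts\rceil$ rounds, in which the players outside $S$ send $0$, such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item At the end, each $i\in S$ can compute $y^i=\eta w^i+\xi^i$. Here $w$ is a random vector, and $\xi$ is a standard Gaussian vector independent of $w$, the seeds and the messages.
\item There is a deterministic matrix $U$ with $\|U\|\le1$ and $Ue=e$ such that, with probability at least $1-C\sqrt\eta$,
\[
\|w_0\|\le\eta^{-1/4},\qquad\|w-Uw_0\|\le C\sqrt\eta.
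\]
\item If $\sigma$ is constant, $S=[N]$ and $G$ is connected, then, with probability at least $1-C\sqrt\eta$,
\[
\|w-\theta_Ne\|\le C\sqrt\eta,\qquad\sum_{t<\ell}\|Z_t\|^2\le C\eta.
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{p:amp}.\end{proof}

\subsection{Sharpness theorem}

The \emph{betting game} with penalty $D$ has $\cX=\{-1,0,1\}$ and $\cA=[-3,3]$. All players start at $0$. At time $0$, action $a$ moves a player to $\sign(a)$ with probability $(|a|-2)^+$, and we then say that she has bet. There are no other transitions.

Set $\varphi_t(\pm1,a)=0$. Set $\varphi_t(0,a)=a$ for $|a|\le1$ and $\varphi_t(0,a)=0$ for $|a|\ge2$, with linear interpolation in between. Thus a player who bets contributes $0$ at all times. The only nonzero rewards are
\[
r_{T-1}(-1,a,z)=2-Dz^+,\qquad r_{T-1}(1,a,z)=1-Dz^-.
\]

\begin{theorem}\label{thm:above}
Suppose Assumptions~\ref{a:net} and~\ref{a:noise} hold, and let $\delta>0$. There are $D,c>0$, independent of $N$ and $T$, for which the betting game has the following properties.
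\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $T\ge2$, the GMFE state flow and aggregate are unique. Almost every player moves to $-1$ and earns $2$, and the aggregate is zero.
\item For large $N$ and every $T$ with $T-1\ge(1+\delta)\Ts$, there is an exact Nash equilibrium in which at least $\lambda N/2$ players never bet and earn $0$. For each of them, the events $\{Z^i_{T-1}\ge c\}$ and $\{Z^i_{T-1}\le-c\}$ both have probability at least $1/30$.
\end{enumerate}
\end{theorem}

\begin{proof}
Against a deterministic aggregate, one of the two bets pays at least $1$. Every optimal strategy therefore bets with probability one. Hence a GMFE has zero aggregate, against which the bet $-1$ is strictly best. This proves (i). We prove (ii) in three steps.

\medskip\noindent\textbf{Step 1. Choice of the active players.}
Take $\tau$ from Proposition~\ref{prop:amp}, and let $S$ maximize $\lambda'-\tau|S|/N$. Comparison with $[N]$ gives $\lambda'\ge\lambda_N-\tau\ge\lambda/2$. Since $\lambda'\le|S|/N$, we have $|S|\ge\lambda N/2$.

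Let $i\in S$. The vector $e$ with its $i$th coordinate set to zero shows that $S\setminus\{i\}$ has largest eigenvalue at least $\lambda'(1-2e_i^2/N)$. By maximality, this eigenvalue is at most $\lambda'-\tau/N$. Thus $e_i^2\ge\tau/2$ for every $i\in S$.

\medskip\noindent\textbf{Step 2. The last aggregate is unpredictable.}
The players in $S$ use only actions in $[-1,1]$. They play $0$ before time $T-1-\ell$, run the protocol during the next $\ell$ periods, and play $\sign(y^j)$ at time $T-1$. The other players contribute $0$.

Let $\psi(x)=\E\sign(x+\xi)$ for a standard Gaussian $\xi$. Then
\begin{equation}\label{eq:psi}
|\psi(x)|\le|x|,\qquad|\psi(x)-c_*x|\le x^2.
\end{equation}
Fix $i\in S$. Given $w$, the variable $Z^i_{T-1}$ has mean $(V\psi(\eta w))_i$ and variance at most $1/N$. On the event in Proposition~\ref{prop:amp}(ii), inequalities \eqref{eq:V} and \eqref{eq:psi} give
\[
\bigl|(V\psi(\eta w))_i-c_*\eta\,\Gamma\bigr|\le C\eta^{3/2},\qquad\text{where }\Gamma=(VUw_0)_i.
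\]
If $q$ is the $i$th row of $VUV$, then $\Gamma=(\sqrt N/\lambda')\sum_jq_j\chi_j$ and $\sum_jq_je_j=\lambda'^2e_i$. By Cauchy--Schwarz,
\[
\E\Gamma^2\ge\lambda'^2e_i^2\ge\lambda^2\tau/8.
\]
The variable $\Gamma$ is symmetric and satisfies $\E\Gamma^4\le3(\E\Gamma^2)^2$. By the Paley--Zygmund inequality, each of the events $\{\pm\Gamma\ge\lambda\sqrt\tau/4\}$ has probability at least $1/24$. Fix $\eta$ small and put $c=c_*\eta\lambda\sqrt\tau/8$. For large $N$ we obtain $\PP(\pm Z^i_{T-1}\ge c)\ge1/30$, uniformly in $i\in S$.

\medskip\noindent\textbf{Step 3. Optimality.}
Let $v^i_\pm$ be the expected reward of the bet $\pm1$ when player $i$ always contributes $0$. Any strategy of player $i$ earns
\[
\PP(X^i_1=-1)\,v^i_-+\PP(X^i_1=1)\,v^i_+.
\]
Let $i\in S$. By Lemma~\ref{lem:listen}, and since her own contribution to $Z^i_{T-1}$ is at most $1/N$, we have $\E(Z^i_{T-1})^\pm\ge c/40$ when she always contributes $0$. For $D>80/c$, both $v^i_\pm$ are negative, so her strategy is optimal.

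Each $i\notin S$ chooses a best action among $-3,0,3$ at time $0$ and plays $0$ afterwards. This is optimal. She contributes $0$ in all three cases, so her choice affects nobody else. The profile is an exact Nash equilibrium.
\end{proof}

\begin{remark}
Fix $T\ge2$ and let $\sigma=N^{-\alpha}$ with $0<\alpha<1/2$. Then $\Ts\to1/(2\alpha)$. The graphon approximation holds for all games satisfying Assumption~\ref{a:coef} if $\alpha<\frac1{2(T-1)}$. It fails for the betting game if $\alpha>\frac1{2(T-1)}$.
\end{remark}

\section{Characterization of Limit Equilibria}

\subsection{Assumptions and preliminary results}

In this section the game and $\sigma$ are fixed. We precede the game by an \emph{opening} of $L=L_N$ rounds without rewards, like the indicative quotes before a market opens. Each player then selects $\bpi^i\in\Pi$ as a function of her seed and her signals, and the game is played with fresh randomness. A deviation may change both the messages and the selection.

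The \emph{outcome} of a profile is the law of $\nu^N=\sum_i\mathrm{Leb}|_{I_i}\otimes\delta_{\bpi^i}$. Let $\cE$ be the set of limit points of outcomes of $\epsilon_N$-Nash equilibria, over all sequences $\epsilon_N\to0$.

\begin{lemma}\label{lem:stab}
Suppose Assumption~\ref{a:coef} holds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item We have $\sup_u|z^{\nu,u}-z^{\nu',u}|\le C\|\nu-\nu'\|_{\rm TV}$, with $C$ independent of the graphon.
\item Let $\nu_n\to\nu$ in $\cM$ and $G_n\to G$ in cut norm, and put $z_n=z^{G_n,\nu_n}$. Then $z_n\to z^{\nu}$ in $L^1$. Moreover, $\int f(u,\bpi,z_n^u)\,d\nu_n\to\int f(u,\bpi,z^{\nu,u})\,d\nu$ for every continuous $f$ that is uniformly Lipschitz in its last argument.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{p:stab}.\end{proof}

Since $\cM$ is compact, the quantities in (ii) are uniformly continuous in $\nu$, and their convergence as $G_n\to G$ is uniform in $\nu$.

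\begin{assumption}[Distinct neighborhoods]\label{a:rows}
The graphon $G$ is connected. Outside a null set of labels, no two rows $G(u,\cdot)$ are proportional in $L^2(I)$.
\end{assumption}

Under this assumption, a mediator needs no private channels. It is enough to broadcast signals that the network can produce.

\begin{lemma}\label{lem:device}
Suppose Assumptions~\ref{a:coef} and~\ref{a:rows} hold. For every correlated equilibrium and every $\epsilon>0$, there are an integer $q$ and measurable maps $f:I\times\R\to\R^q$ and $\sr:I\times\R^q\to\Pi$ with the following properties. Let $\theta\in\R$ and $\xi\in\R^q$ be independent standard Gaussians, and set
\[
y^u=f(u,\theta)+\xi,\qquad\nu_\theta(du,d\bpi)=du\;\PP\bigl(\sr(u,y^u)\in d\bpi\mid\theta\bigr).
\]
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Each coordinate of $f(\cdot,\theta)$ lies in the closure of the range of $G$, and $\E\|f(\cdot,\theta)\|^2<\infty$.
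\item The law of $\nu_\theta$ is within $\epsilon$ of the given correlated equilibrium.
\item For every measurable $\sd:I\times\R^q\to\Pi$,
\[
\E\int_I\bigl[J(\sd(u,y^u),z^{\nu_\theta,u})-J(\sr(u,y^u),z^{\nu_\theta,u})\bigr]\,du\le\epsilon.
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{p:device}.\end{proof}

\subsection{Characterization theorem}

\begin{theorem}\label{thm:limits}
Fix $\sigma>0$, $\delta\in(0,1)$ and a game, and suppose Assumptions~\ref{a:net} and~\ref{a:coef} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $L_N\le(1-\delta)\Ts$, then $\cE=\{\delta_\nu:\nu\text{ is a GMFE}\}$.
\item If $L_N\ge(1+\delta)\Ts$ and Assumption~\ref{a:rows} holds, then $\cE$ is the set of all correlated equilibria.
\end{enumerate}
\end{theorem}

The construction for (ii) stops the amplification at a small level $\eta$. No individual then knows much about $\theta_N$, but the population can compute functions of $\theta_N$ by averaging. It can therefore act as its own mediator.

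\begin{proof}
Put $z^N=z^{G_N,\nu^N}$. Apply Theorem~\ref{thm:below} to the fixed game, conditionally on the opening. A player $i$ who selects $\tpi$ earns $J(\tpi,z^{N,i})+o(1)$, uniformly. By Lemma~\ref{lem:stab}(i), her own selection changes $z^N$ by $O(1/N)$.

\medskip\noindent\textbf{Step 1. Every limit is a correlated equilibrium.}
Take $\bpi_1,\dots,\bpi_m\in\Pi$ and a continuous partition of unity $p_1,\dots,p_m$ on $I\times\Pi$. Player $i$ may follow her strategy during the opening, draw $u$ uniformly in $I_i$, and select $\bpi_l$ with probability $p_l(u,\bpi^i)$. Averaging the equilibrium inequalities over $i$ gives
\[
\E\int\Bigl[\sum_lp_l(u,\bpi)J(\bpi_l,z^{N,u})-J(\bpi,z^{N,u})\Bigr]d\nu^N\le\epsilon_N+o(1).
\]
Lemma~\ref{lem:stab}(ii) lets us pass to a limit $\nu$ in law. Continuous partitions of unity approximate measurable partitions in $L^1(\E\nu)$. This proves \eqref{eq:CE} for finitely valued $\sd$, and uniform continuity of $J$ extends it to every $\sd$.

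\medskip\noindent\textbf{Step 2. Short openings give deterministic limits.}
View the opening as a game with one state and $\varphi_t(a)=a$, and let $z$ be its mean-field path. If $L\le(1-\delta)\Ts$, Proposition~\ref{prop:conc} gives $\KL(\PP_L\,|\,\Q^z_L)\le N^{1-\delta+o(1)}$. For continuous $f$ with $|f|\le1$, the integral $\int f\,d\nu^N$ is an average of $N$ bounded functions of individual histories. Lemma~\ref{lem:ent} with $M=N^{-1}(1,\dots,1)$ shows that its variance tends to zero. Every limit is therefore a Dirac mass, and by Step~1 it is located at a GMFE.

\medskip\noindent\textbf{Step 3. Small average regret is sufficient.}
Consider a profile that sends $0$ and ignores all signals except during the last $O(\log N)$ rounds. Suppose that its average regret is at most $\epsilon$. At most $\sqrt\epsilon N$ players have regret above $\sqrt\epsilon$.

A deviator's earlier signals serve only as private randomness. By Lemma~\ref{lem:listen}, her payoff is, up to $o(1)$, that of a listener, which depends only on her selection rule. So each player with regret above $\sqrt\epsilon$ has an $o(1)$-best response that keeps her messages unchanged. Make these replacements simultaneously. After any opening, they change $\nu^N$ by $O(\sqrt\epsilon)$ in total variation. By Lemma~\ref{lem:stab}(i), the replacements made by the others change the payoff of any strategy by at most $C\sqrt\epsilon+o(1)$. We obtain a $(C\sqrt\epsilon+o(1))$-Nash equilibrium with a nearby outcome.

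By a diagonal argument, it remains to approximate each target by such profiles with small average regret.

\medskip\noindent\textbf{Step 4. Every GMFE is attained.}
Let $\nu=du\,\nu^u(d\bpi)$ be a GMFE. Player $i$ sends $0$, ignores the opening, draws $u_i$ uniformly in $I_i$, and selects $\bpi^i\sim\nu^{u_i}$. By the law of large numbers, $\nu^N\to\nu$ in probability. The average regret is at most
\[
\E\int\bigl[\max_\tpi J(\tpi,z^{N,u})-J(\bpi,z^{N,u})\bigr]d\nu^N+o(1),
\]
which tends to zero by Lemma~\ref{lem:stab}(ii). This proves (i).

\medskip\noindent\textbf{Step 5. The population produces the mediator's signal.}
Assume the conditions of (ii), and take $f,\sr$ from Lemma~\ref{lem:device}. Trigonometric polynomials are dense in $L^2$ of the Gaussian law. By Lemma~\ref{lem:device}(i), we can choose frequencies $\omega_l$ and bounded maps $h_l:I\to\mathbb C^q$ such that
\[
h(u,\theta)=\operatorname{Re}\sum_{l=1}^mh_l(u)\exp(\mathrm i\omega_l\theta)
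\quad\text{satisfies}\quad
\E\|Gh(\cdot,\theta)-f(\cdot,\theta)\|\le\epsilon.
\]
Let $h_l^j$ and $h^j$ be the averages over $I_j$. We will choose $e_0>0$ small, then $\eta$ small, and then $N$ large.

Run the protocol of Proposition~\ref{prop:amp} with $S=[N]$. Player $j$ then computes
\[
b^j=\mathbf 1_{\{e_j\ge e_0\}}\operatorname{Re}\sum_{l=1}^mh^j_l
\exp\Bigl(\frac{\mathrm i\omega_ly^j}{\eta e_j}+\frac{\omega_l^2}{2\eta^2e_j^2}\Bigr).
\]
Given $w$, these vectors are independent, with means $\mathbf 1_{\{e_j\ge e_0\}}h^j(w^j/e_j)$. They are bounded by a constant $C_b$ independent of $N$. Put $R'=\lceil\sigma^2C_b^2\rceil$. Player $j$ sends each coordinate of $\sigma b^j/\sqrt{R'}$ for $R'$ rounds. Summing and normalizing her signals, player $i$ obtains $\widehat y^i$, equal to $(Wb)_i$ plus a fresh standard Gaussian vector. The total length $\ell+qR'$ is at most $L$ for large $N$. We place these rounds at the end of the opening.

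We have $\E\|W(b-\E[b\mid w])\|^2\le C_b^2/N$. Moreover, for a constant $C_h$ depending only on $h$,
\[
\bigl\|W\E[b\mid w]-G_Nh(\cdot,\theta_N)\bigr\|_\infty\le C_h\Bigl(\frac{\|w-\theta_Ne\|}{e_0}+\frac{\#\{j:e_j<e_0\}}N\Bigr).
\]
Since $G$ is connected, $e$ converges in $L^2$ to an a.e.\ positive function. Thus the last fraction is small when $e_0$ is small. Since $e$ is uniformly bounded, $\theta_N$ is asymptotically standard Gaussian. A randomized quantile transform of $\theta_N$ gives a standard Gaussian $\theta$ with $\theta-\theta_N\to0$ in probability. Using Proposition~\ref{prop:amp}(iii), we can therefore choose $e_0$ and $\eta$ so that, for large $N$,
\begin{equation}\label{eq:close}
\E\int_I\min\Bigl\{1,\ |(Wb)(u)-f(u,\theta)|+\frac1\sigma\Bigl(\sum_{t<\ell}|Z_t(u)|^2\Bigr)^{1/2}\Bigr\}\,du\le2\epsilon.
\end{equation}
The sum runs over the amplification rounds.

\medskip\noindent\textbf{Step 6. Outcome and incentives.}
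Player $i$ draws $u_i$ uniformly in $I_i$ and selects $\sr(u_i,\widehat y^i)$. Given $\theta$, $b$ and the labels, couple each $\widehat y^i$ maximally with a variable of law $\mathcal N(f(u_i,\theta),\mathrm{Id})$, independently over $i$. By \eqref{eq:close}, the expected fraction of mismatches is at most $C\epsilon$. By the law of large numbers given $\theta$, the distance from $\nu_\theta$ to the profile built from the coupled variables tends to zero in probability. Lemma~\ref{lem:stab} now gives three conclusions, each with error $C\epsilon+o(1)$ and with $C$ independent of $f,h,\eta$:
\begin{itemize}\itemsep0em
\item the outcome is close to the law of $\nu_\theta$;
\item $z^N$ is close to $z^{\nu_\theta}$ in expected $L^1$ norm;
\item the average payoff is close to $\E\int J(\sr(u,y^u),z^{\nu_\theta,u})\,du$.
\end{itemize}

Choose a deviation for each player. By Lemma~\ref{lem:listen}, we may evaluate it as the strategy of a listener to the undisturbed play. Give listener $i$ a uniform label $u\in I_i$, and replace $z^{N,i}$ by $z^{\nu_\theta,u}$ in her payoff. Next, replace her signals by pure noise during the amplification, and by the coordinates of $\sigma f(u,\theta)/\sqrt{R'}$ plus noise afterwards. By \eqref{eq:close}, these changes cost $C\epsilon+o(1)$ on average over $i$.

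For the new signals, the normalized sum $y^u$ is a sufficient statistic for $\theta$. The deviations thus define a randomized rule $\sd(u,y^u)$, which is a mixture of deterministic rules. By Lemma~\ref{lem:device}(iii), the average regret is at most $C\epsilon+o(1)$. Step~3 completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Portfolio liquidation}

If $|\varphi_t|\le C_\varphi$, rescaling the aggregate shows that our results hold with $\sigma/C_\varphi$ in place of $\sigma$. With a common initial law, the liquidation model of \cite[Section~6]{source} satisfies Assumption~\ref{a:coef} after this rescaling, with $C_\varphi=5$. Theorem~\ref{thm:below} therefore applies to traders who observe their price impact in noise. The Mean-Field, Star and Min-Max graphons used there have $\lambda=1$, $\lambda=2/5$ and $\lambda=1/\pi^2$, respectively.

The Min-Max graphon is $G(u,v)=\min(u,v)(1-\max(u,v))$. It is connected, and its row at $u\in(0,1)$ has a unique maximum at $v=u$. It therefore satisfies Assumption~\ref{a:rows}.

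\subsection{Self-fulfilling uncertainty}

The two sets in Theorem~\ref{thm:limits} can differ even when the GMFE is unique. Take the Min-Max graphon, one period, one state, $\cA=[-1,1]$, $c=1/64$, $D>8/c^2$, and
\[
\varphi_0(a)=1-|a|,\qquad r_0(a,z)=a^-\bigl(2-D(z-c)^+\bigr)+a^+\bigl(1-D(z-c)^-\bigr).
\]
Against a known aggregate, only the actions $\pm1$ can be optimal. So the unique GMFE has aggregate $0$ and action $-1$.

Let $B=[1/4,3/4]$ and toss a fair coin. On heads, recommend $0$ to all labels in $B$. The aggregate is then at least $2c$ on $B$. On tails, recommend $0$ to each label in $B$ with probability $c/2$. The aggregate is then at most $c/2$. Everyone else is told a best response to the realized aggregate, and so contributes nothing.

A player who is told $0$ gives heads probability at least $1/2$ and tails probability at least $c/4$. She expects at most $2-Dc/2<0$ from action $-1$ and at most $1-Dc^2/8<0$ from action $1$, so she obeys. This is a correlated equilibrium with a random nonzero aggregate. By Theorem~\ref{thm:limits}, it is a limit of approximate Nash equilibria after $(1+\delta)\Ts$ opening rounds, but not after $(1-\delta)\Ts$ rounds.

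\appendix
\section{Proofs of Propositions and Lemmas}

\subsection{Proof of Lemma~\ref{lem:ent}}\label{p:ent}

Assume $M\ne0$. Let $s=1/(2\|M\|^2)$ and let $g$ be an independent standard Gaussian vector. By Hoeffding's lemma,
\begin{align*}
\E_\Q\exp\bigl(\tfrac s2|M(B-m)|^2\bigr)&=\E_g\E_\Q\exp\bigl(\sqrt s\,g\cdot M(B-m)\bigr)
\le\E_g\exp\bigl(\tfrac s2|M^\top g|^2\bigr)\\
&=\det(\mathrm{Id}-sMM^\top)^{-1/2}\le\exp\bigl(s\tr(MM^\top)\bigr).
\end{align*}
Apply the inequality $\E_\PP f\le\KL(\PP\,|\,\Q)+\log\E_\Q\exp f$ and divide by $s/2$.\qed

\subsection{Proof of Proposition~\ref{prop:conc}}\label{p:conc}

Write $B^j_t=\varphi_t(X^j_t,a^j_t)$ and $\Delta_t=\sum_{s<t}\E|Z_s-z_s|^2$, so that $\KL(\PP_t\,|\,\Q^z_t)=\Delta_t/(2\sigma^2)$. For $N\ge4$, the vector $Z_t-z_t$ is within Euclidean distance $1$ of $W(B_t-m_t)$.

\medskip\noindent\textbf{Step 1. An approximation of low entropy.}
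Let $\beta=1/\log N$. Split $W=W_1+W_2$ spectrally, with $W_1$ carrying the eigenvalues of modulus greater than $\beta$. Then $\|W_2\|\le\beta$, and $W_1$ has rank at most $\beta^{-2}$ by \eqref{eq:V}. The ball of radius $2\sqrt N$ in the range of $W_1$ has a $1$-net with at most $(1+4\sqrt N)^{\beta^{-2}}$ points.

Let $\Theta_s-z_s$ be a point of this net nearest to $W_1(B_s-m_s)$. For fixed $t\le\Ts$, the variable $\Theta=(\Theta_s)_{s<t}$ has Shannon entropy $H(\Theta)\le C\log^4N$. Also $|Z_s-\Theta_s|\le2+|W_2(B_s-m_s)|$. Lemma~\ref{lem:ent} with $M=W_2$ gives
\begin{equation}\label{eq:rem}
\Delta'_t:=\sum_{s<t}\E|Z_s-\Theta_s|^2\le12t+\frac{4\beta^2}{\sigma^2}\sum_{s<t}\Delta_s.
\end{equation}

\medskip\noindent\textbf{Step 2. Conditioning.}
For each value $\theta$ of $\Theta$,
\[
\KL\bigl(\PP_t(\cdot\mid\Theta=\theta)\,\big|\,\Q^\theta_t\bigr)
=\E\Bigl[\log\frac{d\PP_t}{d\Q^\theta_t}\,\Big|\,\Theta=\theta\Bigr]-\log\PP(\Theta=\theta).
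\]
Average over $\theta$ and use the density in \eqref{eq:girsanov}. The noise $\xi_s$ is independent of $(Z_s,\Theta_s)$, so the cross terms vanish and
\begin{equation}\label{eq:cond}
\sum_\theta\PP(\Theta=\theta)\,\KL\bigl(\PP_t(\cdot\mid\Theta=\theta)\,\big|\,\Q^\theta_t\bigr)=\frac{\Delta'_t}{2\sigma^2}+H(\Theta).
\end{equation}
Under $\Q^\theta_t$, the coordinates of $B_t$ are independent, with means $m^{\theta,j}_t=F_t(\bpi^j,\theta^j)$. Applying Lemma~\ref{lem:ent} for each $\theta$ and using \eqref{eq:cond}, we get
\[
\E|W(B_t-m^\Theta_t)|^2\le2\sigma^{-2}\Delta'_t+4H(\Theta)+2.
\]
On the other hand, \eqref{eq:lip} and the triangle inequality give
\[
\bigl(\E|W(m^\Theta_t-m_t)|^2\bigr)^{1/2}\le\kappa\lambda_N\bigl(\sqrt{\Delta_t}+\sqrt{\Delta'_t}\bigr).
\]
Use $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$ with $\epsilon=(\log N)^{-1/2}$ and $a=\kappa\lambda_N\sqrt{\Delta_t}$. This yields
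\begin{equation}\label{eq:rec}
\Delta_{t+1}\le\bigl(1+(1+\epsilon)\kappa^2\lambda_N^2\bigr)\Delta_t+\frac C\epsilon\bigl(\sigma^{-2}\Delta'_t+\log^4N\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3. Iteration.}
Set $A_t=\max_{1\le s\le t}\rho^{-2(s-1)}\Delta_s$. Lemma~\ref{lem:ent} gives $A_1\le C$. Since $\sigma^{-2}\le C\rho^2$, inequality \eqref{eq:rem} implies, for $t\ge1$,
\[
\sigma^{-2}\Delta'_t\le Ct\rho^2+C\beta^2t\rho^{2t}A_t.
\]
We have $t\le C\log N$, so $\beta^2t/\epsilon\to0$. Since also $\lambda_N\to\lambda$, dividing \eqref{eq:rec} by $\rho^{2t}$ gives
\[
A_{t+1}\le(1+o(1))A_t+C\log^5N,
\]
uniformly in $t$. Hence $A_t\le N^{o(1)}$, which proves the entropy bound. The second bound follows from Lemma~\ref{lem:ent} with $M$ the $i$th row of $W$, for which $\|M\|^2=\tr(MM^\top)\le1/N$.\qed

\subsection{Proof of Proposition~\ref{prop:amp}}\label{p:amp}

\noindent\textbf{Step 1. The protocol.}
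Its parameters are integers $R,K,n$ and a gain $g\in(0,1/\sigma]$. Put
\[
\gamma=c_*g\lambda',\qquad\varrho=\sqrt{1+\gamma^2},\qquad\beta_0=1,\qquad\beta_k=\gamma\varrho^{k-1}\ \ (k\ge1),\qquad\Lambda=\beta_K.
\]
Then $\sum_{l\le k}\beta_l^2=\varrho^{2k}$.

During the first $R$ rounds, each $j\in S$ sends $\sigma g\chi_j$. The sum of her signals, divided by $\sigma\sqrt R$, is $x_0^j$ plus a standard Gaussian, where $x_0=g\sqrt R\,V\chi$.

Then come $n$ blocks of $K$ rounds. In a block, player $j$ starts with an input $y^j_{(0)}$. For $k=0,\dots,K-1$, she sends
\[
\sigma g\,\sign\Bigl(\sum_{l\le k}\beta_l\,y^j_{(l)}\Bigr),
\]
and lets $y^j_{(k+1)}$ be the resulting signal divided by $\sigma$. The output $y^j_{(K)}$ is her input for the next block. The first input is the normalized sum above. The output of block $m$ has the form $x_m+\xi$, with fresh standard Gaussian noise $\xi$. We set $x_m=0$ outside $S$ and define
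\[
\alpha_m=g\sqrt R\,\lambda'\Lambda^m/\sqrt N,\qquad w_m=x_m/\alpha_m.
\]
This agrees with the earlier definition of $w_0$.

\medskip\noindent\textbf{Step 2. The parameters.}
Let $\bar\Lambda$ and $\bar\alpha_m$ denote the values at $g=1/\sigma$.

If $\sigma$ is constant, take $R=\lfloor\sqrt{\log N}\rfloor$. Fix $\tau$ small and then $K\ge2$ large, so that $\bar\Lambda\ge3$ and $\bar\Lambda^{1/K}\ge\rho^{1/(1+\delta/4)}$ whenever $\lambda'\ge\lambda-2\tau$. If $\sigma\to0$, take $R=K=1$ and $\tau=\lambda/8$. Then $\bar\Lambda=\kappa\lambda'$, so $\log\bar\Lambda/\log\rho\to1$ and $\bar\alpha_m\ge\bar\Lambda^{m+1}/\sqrt N$.

In both cases, let $n$ be the least integer with $\bar\alpha_n\ge\eta$. Since $\bar\alpha_0\to0$, we have $n\ge1$. The preceding bounds give $\ell=R+nK\le\lceil(1+\delta/2)\Ts\rceil$ for large $N$.

Now lower $g$ until $\alpha_n=\eta$. Then (i) holds with $w=w_n$. Since $\alpha_n/g^{n+1}$ is nondecreasing in $g$ and $\bar\alpha_n\le\eta\bar\Lambda$, we have $(\sigma g)^{n+1}\ge1/\bar\Lambda$. If $\sigma$ is constant, then $n\to\infty$ and hence $\sigma g\to1$. If $\sigma\to0$, then $\bar\Lambda\le1/\sigma$ and hence $g\ge\sigma^{-1/2}$. In both cases, for large $N$,
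\begin{equation}\label{eq:par}
\Lambda\ge2,\qquad g\ge1/C,\qquad g^K\le C\Lambda,\qquad g\sqrt R\to\infty,
\end{equation}
with $C$ independent of $\eta$.

\medskip\noindent\textbf{Step 3. One block.}
Condition on the input mean $x$. Let $x_{(k)}$ be $y_{(k)}$ without its noise, and define
\[
\bar x_0=x,\qquad\bar x_{k+1}=gV\psi\Bigl(\varrho^{-k}\sum_{l\le k}\beta_l\bar x_l\Bigr).
\]
Consider the product law under which the $y_{(l)}$ are independent Gaussians with means $\bar x_l$ and identity covariance. Under it, $gV$ applied to the $k$th vector of signs has mean $\bar x_{k+1}$. Put $s_k=\sum_{l\le k}\E|x_{(l)}-\bar x_l|^2$. As in \eqref{eq:girsanov}, the true law of $(y_{(l)})_{l\le k}$ has relative entropy $s_k/2$ with respect to this product law. Lemma~\ref{lem:ent} gives $s_{k+1}-s_k\le g^2(2s_k+2)$. As $s_0=0$, it follows that $s_K\le C\Lambda^2$.

To linearize, define the polynomials
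\[
p_0=1,\qquad p_{k+1}(v)=c_*g\,v\,\varrho^{-k}\sum_{l\le k}\beta_lp_l(v).
\]
Their coefficients are nonnegative, and $p_k(\lambda')=\beta_k$ by induction. Hence $U_1=p_K(V)/\Lambda$ satisfies $\|U_1\|\le1$ and $U_1e=e$. By \eqref{eq:V} and \eqref{eq:psi}, we have $\|\bar x_k\|\le Cg^k\|x\|$, and the errors $d_k=\|\bar x_k-p_k(V)x\|$ satisfy
\[
d_{k+1}\le g\sum_{l\le k}d_l+Cg^{2k+1}\|x\|^2.
\]
Thus $d_K\le C\Lambda^2\|x\|^2$. Together with the bound on $s_K$, this gives
\[
\|x_{m+1}-\Lambda U_1x_m\|\le C\Lambda^2\|x_m\|^2+b_m,\qquad b_m\ge0,\quad\E b_m^2\le C\Lambda^2/N.
\]

\medskip\noindent\textbf{Step 4. Iteration.}
Dividing by $\alpha_{m+1}=\Lambda\alpha_m$, we obtain
\[
\|w_{m+1}-U_1w_m\|\le C\alpha_{m+1}\|w_m\|^2+b_m/\alpha_{m+1}.
\]
By \eqref{eq:par}, $\sum_{m\le n}\alpha_m\le2\eta$ and $\E\sum_{m<n}b_m/\alpha_{m+1}\le C/(g\sqrt R)\to0$. Also $\E\|w_0\|^2=\tr V^2/\lambda'^2\le C$. Hence, with probability at least $1-C\sqrt\eta$,
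\[
\|w_0\|\le\eta^{-1/4}\qquad\text{and}\qquad\sum_{m<n}b_m/\alpha_{m+1}\le\sqrt\eta.
\]
On this event, for small $\eta$, induction on $m\le n$ gives $\|w_m\|\le2\eta^{-1/4}$ and $\|w_m-U_1^mw_0\|\le C\sqrt\eta$. This proves (ii) with $U=U_1^n$.

In the setting of (iii), $\lambda$ is a simple isolated eigenvalue of $G$. So, for some $c'>0$ and all large $N$, the spectrum of $W$ on $e^\perp$ lies in $[-\lambda_N,\lambda-c']$. The polynomial $p_K$ converges to a polynomial $p$ with nonnegative coefficients, and those of degrees one and two are positive because $K\ge2$. Thus $|p|<p(\lambda)$ on $[-\lambda,\lambda)$, and the norm of $U_1$ on $e^\perp$ stays bounded away from $1$. As $n\to\infty$, we get $\|Uw_0-\theta_Ne\|\le o(1)\|w_0\|$. This proves the first bound in (iii).

Finally, the first $R$ rounds contribute $\sigma^2\|x_0\|^2$ to $\sum_t\|Z_t\|^2$. By Step~3, a block with input mean $x_m$ contributes at most $C\|x_m\|^2$ plus a nonnegative term of mean $O(1/N)$. There are $O(\log N)$ blocks, and $\sum_m\|x_m\|^2\le C\eta^{3/2}$ on the event above. The second bound follows.\qed

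\subsection{Proof of Lemma~\ref{lem:stab}}\label{p:stab}

Part (i) follows by induction on $t$ from \eqref{eq:lip} and $|F_t|\le1$.

For (ii), all the measures have the same first marginal. Weak convergence therefore extends to bounded integrands that are measurable in $u$ and continuous in $\bpi$, by approximation in $L^1(I;C(\Pi))$. Suppose that the aggregates converge at all times before $t$. Set
\[
m_n(v)=\int F_t(\bpi,z_n^v)\,\nu_n^v(d\bpi),\qquad m(v)=\int F_t(\bpi,z^{\nu,v})\,\nu^v(d\bpi).
\]
By \eqref{eq:lip}, replacing $z_n$ by $z^\nu$ changes $m_n$ by $o(1)$ in $L^1$. Testing against bounded functions then shows that $m_n\to m$ weakly in $L^2$. Since $G$ is compact and $\|(G_n-G)m_n\|_1\to0$, we get $G_nm_n\to Gm$ in $L^1$. This completes the induction. The same replacement proves the statement about $f$.\qed

\subsection{Proof of Lemma~\ref{lem:device}}\label{p:device}

A \emph{device} consists of a random element $\theta$ of a standard Borel space, a measurable family of conditional laws of signals $y^u$ given $\theta$, and a rule $\sr(u,y)$. Its outcome is the law of $\nu_\theta$. Its regret is the supremum over $\sd$ of the left side of (iii). A correlated equilibrium is a device with zero regret: take $\theta=\nu$ and let the signal be the recommended strategy. We modify this device in steps, each changing the outcome and the regret arbitrarily little.

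\medskip\noindent\textbf{Step 1. Recommendations determined by the label and the random element.}
Choose a measurable map $\Sigma(u,\nu,\cdot)$ that sends Lebesgue measure on $I$ to $\nu^u$. Append an independent uniform variable $\omega$ to $\theta$, and recommend $\Sigma(u,\nu,\{nu+\omega\})$, where braces denote the fractional part. For each $u$, the joint law of $\nu$ and the recommendation is unchanged.

For bounded measurable $h$ on $I^2$, we have $\int h(u,\{nu+\omega\})\,du\to\iint h$ in $L^1(d\omega)$. This is clear for continuous $h$. It extends by density, since $(u,\{nu+\omega\})$ is uniform on $I^2$. So the new profile converges to $\nu$ in probability. By Lemma~\ref{lem:stab}(ii), its aggregate converges too, and the regret tends to zero.

\medskip\noindent\textbf{Step 2. Finitely many bits.}
Round the recommendations to a fine finite net of $\Pi$. This only coarsens the signals. By uniform continuity, it changes profiles, aggregates and payoffs arbitrarily little. Next, modify the recommendation on a set of pairs $(u,\theta)$ of small measure, so that it is constant in $u$ on each interval of a fixed finite partition of $I$. By Lemma~\ref{lem:stab}(i), the effect is again small, uniformly in $\sd$. Encode the recommendation for each interval as a string of bits of fixed length.

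\medskip\noindent\textbf{Step 3. Sending a bit to a cap.}
Since $G$ is connected, $G_u=G(u,\cdot)$ is nonzero for a.e.\ $u$. Put $\widehat G_u=G_u/\|G_u\|$. A \emph{cap} is a set $\{u:\langle\widehat G_u,v\rangle>c\}$, where $v\ge0$ is a unit vector, $c\in(0,1)$, and the set where equality holds is null.

Let $(\lambda_k,\phi_k)$ be the eigenpairs of $G$ with $\lambda_k\ne0$, and let $g=\sum_k\lambda_k\gamma_k\phi_k$ with independent standard Gaussians $\gamma_k$. The field $g$ lies in the closure of the range of $G$. For a.e.\ $u$, the variable $g(u)$ has law $\mathcal N(0,\|G_u\|^2)$.

Take $M$ large and $q=\lceil\exp(M^2c^2/2)\rceil$. To send a bit $b\in\{\pm1\}$, choose signs $b_1,\dots,b_q$ uniformly subject to having product $b$. Take independent copies $g_l$ of $g$ and set
\[
f_l=M^2b_l\,Gv+Mg_l,\qquad l=1,\dots,q.
\]
Label $u$ sees $f_l(u)$ in standard Gaussian noise. After rescaling, she sees $Ab_l$ in independent standard Gaussian noises, where
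\[
A=\frac{M^2\langle G_u,v\rangle}{\sqrt{1+M^2\|G_u\|^2}}=M\bigl(\langle\widehat G_u,v\rangle+o(1)\bigr)\qquad(M\to\infty).
\]
Let $\Phi$ be the standard normal distribution function. If $\langle\widehat G_u,v\rangle>c$, then $q\Phi(-A)\to0$. She then recovers every $b_l$, and hence $b$, with probability tending to one.

If $\langle\widehat G_u,v\rangle<c$, then $q\Phi(-A)\to\infty$. The laws $\mathcal N(\pm A,1)$ share a component of mass $2\Phi(-A)$. With probability tending to one, some observation comes from this component, and the remaining signs are independent of $b$. So the total variation distance between the laws of her signal for $b=1$ and $b=-1$ tends to zero.

\medskip\noindent\textbf{Step 4. Sending all the bits.}
Let $B$ be one of the intervals. By Assumption~\ref{a:rows}, the Borel map $u\mapsto\widehat G_u$ is injective outside a null set. By the Lusin--Souslin theorem, it sends $\mathrm{Leb}|_B$ and $\mathrm{Leb}|_{B^c}$ to mutually singular measures on the separable space of nonnegative unit vectors. Caps are preimages of balls in this space, and the null-set condition excludes only countably many radii at each center. By outer regularity and separability, some finite union of caps differs from $B$ by a set of arbitrarily small measure.

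Send every bit intended for $B$ to each of these caps, with independent auxiliary randomness, and do this for every interval. Let each label decode the bits of her own interval and play the corresponding strategy. For large $M$, decoding errors have small probability on average over $u$. By Lemma~\ref{lem:stab}(i), the profile and the aggregate are close to those of Step~2.

Now condition on the random element of Step~2. On average over $u$, the signal of label $u$ is close in total variation to the signal she would receive if all bits of the other intervals were $1$. The latter signal is a randomized function of her own recommendation. The regret therefore increases arbitrarily little.

Collect all the functions $f_l$ into $f$, and represent all the randomness that determines them as a measurable function of one standard Gaussian variable $\theta$. Properties (i)--(iii) follow.\qed

\end{document}
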